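\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,tcolorbox}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lo}{\underline{\rho}}
\newcommand{\hi}{\overline{\rho}}

\begin{document}
\title{Monotonicity Accelerates: The Typical Convergence Rate\\ of M-NAG and M-FISTA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The comparison step of Beck and Teboulle makes Nesterov's method (\texttt{NAG}) monotone. The linear rates known for the resulting method, \texttt{M-NAG}, are no better than that of gradient descent. We show that this step changes the order of the rate. Consider a smooth strongly convex function whose Hessian at the minimizer has a small, well separated least eigenvalue $\lambda_1$, and put $q=s\lambda_1$, where $s$ is the step size. Already on quadratics, the errors of \texttt{NAG} and gradient descent decay with exponents of only about $q$ and $2q$. We prove that, from almost every initial pair, the exponent of \texttt{M-NAG} is at least $(1-o(1))\,q\log(1/q)/\Lambda$, where $\Lambda\in(1,4)$ is explicit and oscillates with $q$. This value is sharp for almost every orbit that is not asymptotically orthogonal to the slow eigenvector. On quadratics it also holds for the usual initialization and almost every step size. The same law applies to \texttt{M-NAG-SC} when $\lambda_1$ is at least four times the strong convexity parameter. That method therefore loses the accelerated rate, which answers a question of Fu and Shi. The results extend to \texttt{M-FISTA} for the \texttt{Lasso}.
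\end{abstract}

\section{Introduction}

Large unconstrained problems $\min_{x\in\mathbb R^d}f(x)$ are usually solved by gradient descent or by one of its variants with momentum. Nesterov's method \cite{N83} converges faster than gradient descent on convex functions, but its function values oscillate. Beck and Teboulle \cite{BT09} removed the oscillation by comparing each trial point with the current one. The monotone methods studied here all have the form
\begin{equation}\label{M}
z_k=y_k-s\nabla f(y_k),\qquad
(x_{k+1},y_{k+1})=\begin{cases}
\big(z_k,\ z_k+\beta_k(z_k-x_k)\big)&\text{if }f(z_k)\le f(x_k),\\
\big(x_k,\ x_k+\gamma_k(z_k-x_k)\big)&\text{otherwise},
\end{cases}
\end{equation}
for $k\ge1$. The step is \emph{accepted} in the first case and \emph{rejected} in the second. The two main instances are
\[
\texttt{M-NAG}:\ \beta_k=\frac{k}{k+r+1},\ \gamma_k=\frac{k+r}{k+r+1};\qquad
\texttt{M-NAG-SC}:\ \beta_k=\frac{1-\sqrt{\mu s}}{1+\sqrt{\mu s}},\ \gamma_k=1,
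\]
where $r\ge2$ and $\mu$ is the strong convexity parameter. The usual initialization $x_0=y_0$ of \texttt{M-NAG} gives $x_1=y_1=x_0-s\nabla f(x_0)$. We measure speed by the exponents
\[
\lo=\liminf_{k\to\infty}\frac{-\log(f(x_k)-f(x^\star))}{k},\qquad
\hi=\limsup_{k\to\infty}\frac{-\log(f(x_k)-f(x^\star))}{k}.
\]

Fu and Shi \cite{FS} proved that \texttt{M-NAG} converges linearly, with an exponent of about $(1-Ls)\mu s/4$. This is below the exponent of gradient descent. Their experiment on $5\times10^{-3}x_1^2+x_2^2$ suggests more, because \texttt{M-NAG} is faster than \texttt{NAG} there. They also introduced \texttt{M-NAG-SC} and asked whether it keeps the exponent $\sqrt{\mu s}$ of its non-monotone parent. Both points lead to one question.

\begin{tcolorbox}
\begin{itemize}
\item Does the comparison step change the order of the convergence rate, and if so, to what?
\end{itemize}
\end{tcolorbox}

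\subsection{Two key observations}

This subsection is informal, except for the definitions \eqref{tau} and \eqref{Lambda}. Take $f(x)=\lambda x^2/2$ with $q=s\lambda$ small, and let $\beta_k=\gamma_k=1$.

\subsubsection{A run of rejections is a slow restart}

Released from rest at $1$, the iterate reaches the origin in about $q^{-1/2}$ steps, the last of which have length $V\approx\sqrt q$. The last accepted point is $\vartheta V$, with a \emph{phase} $|\vartheta|\le1/2$. The function value has dropped by the factor $q\vartheta^2$, a gain that \texttt{NAG} would now give back.

The monotone method instead freezes $x$, while $y$ runs gradient descent from $(\vartheta-1)V$. If $\vartheta<0$, then $y$ meets $x$ and the method is at rest again. If $\vartheta>0$, then $y$ reaches $-x$, is accepted, is extrapolated to $-3x$, and has to return once more. The cycle takes about $\tau(\vartheta)/q$ steps, where
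\begin{equation}\label{tau}
\tau(\theta)=\log\frac{1-\theta}{|\theta|}+\mathbf 1_{\{\theta>0\}}\log3,\qquad \int_{-1/2}^{1/2}\tau=\log 9 .
\end{equation}

\subsubsection{The phase is chaotic}

A phase close to zero causes a long stall that cancels the gain, so we need the statistics of the phases. The next phase depends on the fractional part of the length of the stall. It is therefore a strongly expanding function of the current phase. It sweeps the whole circle $\mathbb R/\mathbb Z$ after a negative phase, and an arc of length $1/3$ after a positive one.

Let $I_-=(-\frac12,0)$ and $I_+=(0,\frac12)$, and let $I_\psi\subset[-\frac12,\frac12)$ be $[\psi,\psi+\frac13]$ modulo $1$. The stationary mean of $\tau$ for the chain just described is
\begin{equation}\label{Lambda}
\Lambda(\psi)=\frac{2a\log9+3\int_{I_\psi}\tau}{2a+1},\qquad a=3\,|I_\psi\cap I_-| .
\end{equation}
Since $\log3\le\tau(\theta)\le\log(3/|\theta|)$ for $|\theta|\le\frac12$, we have $1<\Lambda<4$. The function is not constant: $\Lambda(1/6)\approx1.83$ and $\Lambda(0)\approx3.01$. For \texttt{M-NAG}, the position of the arc is
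\[
\psi=\frac{\pi}{2\arcsin\sqrt q}-\frac{\log3}{\log(1-q)}.
\]

\subsection{Overview of contributions}

Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $\nabla^2f(x^\star)$. We assume that $q=s\lambda_1$ is small and that $s\lambda_2\ge q^{1/5}$. In a fixed dimension, a single small eigenvalue is the generic form of ill-conditioning, and the example in \cite{FS} has such a gap.

\begin{itemize}
\item[(\textbf{I})] For almost every initial pair, the exponent of \texttt{M-NAG} is $(1+o(1))\,q\log(1/q)/\Lambda(\psi)$, unless the orbit converges faster still (Theorem \ref{main}). The comparison step thus improves on both \texttt{NAG} and gradient descent by an unbounded factor. The dimension is arbitrary and $f$ need not be quadratic.
\item[(\textbf{II})] On quadratics, the same law holds for the usual initialization and almost every step size (Theorem \ref{usual}).
\item[(\textbf{III})] Every orbit has at least the exponent $-2\log(1-q)$ of gradient descent (Theorem \ref{every}). On the other hand, \texttt{M-NAG-SC} does not have the accelerated rate, even on a quadratic in one variable (Corollary \ref{sc}).
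\item[(\textbf{IV})] For \texttt{M-FISTA} on the \texttt{Lasso}, the lower bound in (III) holds globally and the law in (I) holds locally (Theorem \ref{lasso}).
\end{itemize}

\subsection{Related works and organization}

Linear convergence of \texttt{NAG} without knowledge of $\mu$ is due to Li, Shi and Yuan \cite{LSY} and to Bao, Chen and Li \cite{BCL}. For the monotone method, Wang and Peypouquet \cite{WP} raised the exponent of \cite{FS} to about $\mu/(4L)$, and to $\mu/(3L)$ for a corrected variant. These bounds are global and non-asymptotic, and all of them are linear in $\mu s$. Near the minimizer, \texttt{FISTA} is known to be slower than the method without momentum \cite{TBZ,LFP}. The view of its ripples as an underdamped oscillation, and their removal by restarting, come from O'Donoghue and Cand\`es \cite{OC}; see also \cite{GB}. We know of no earlier proof that the comparison step itself improves the order of the rate.

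Other algorithms reach an exponent of order $\sqrt{\mu s}$. They include monotone methods that use $\mu$ and damp the rejected steps \cite{FV}, and adaptive methods that do not use $\mu$ \cite{KVDG}. Our subject is the unmodified scheme \eqref{M}.

Computing rates from the ergodic behaviour of a renormalized algorithm is the programme of Pronzato, Wynn and Zhigljavsky \cite{PWZ}. Our weighted count of itineraries is a pressure argument in the style of Bowen \cite{Bo}. Passing from typical points to typical parameters by transversality is a standard device for expanding maps \cite{Sch}. We prove what we need from these ideas directly.

Section \ref{prelim} sets up the local model. Section \ref{cycles} cuts an orbit into cycles and derives the bounds that hold for every orbit. Section \ref{typical} proves the typical rate, and Section \ref{end} lists open questions.

\section{Preliminaries}\label{prelim}

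Let $\mathcal S^1_{\mu,L}(\mathbb R^d)$ be the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient. The following assumption is in force throughout.

\begin{assumption}\label{ass}
The function $f\in\mathcal S^1_{\mu,L}(\mathbb R^d)$ is $C^2$ near its minimizer $x^\star$, and $0<s<1/L$. The number $q=s\lambda_1$ is below a sufficiently small absolute constant, and $s\lambda_2\ge q^{1/5}$ if $d\ge2$. The coefficients $\beta_k,\gamma_k\in(0,1]$ satisfy $\gamma_k\to1$ and $\beta_k\to\beta\in[1-\sqrt q,1]$.
\end{assumption}

This covers \texttt{M-NAG}, and it covers \texttt{M-NAG-SC} when $\lambda_1\ge4\mu$.

The constants in $c$, $C$, $O(\cdot)$ and $\asymp$ are absolute. The symbol $o(1)$ refers to $q\to0$, uniformly in everything else, and $a\sim b$ means $a=(1+o(1))b$. The symbol $o_k(1)$ refers to $k\to\infty$ along a fixed orbit. A superscript $+$ denotes the value after one step. We use three scales:
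\[
p=q^{1/5},\qquad \ell=\lceil20p^{-1}\log(1/q)\rceil,\qquad \delta=\exp(-q^{-1/4}).
\]
For each fixed $m$ and all small $q$, they satisfy
\begin{equation}\label{scales}
(1-p)^\ell\le q^{20},\qquad (4^\ell/q)^m\,\delta\le1,\qquad (1-p)^{1/\sqrt q}\le\delta^m .
\end{equation}

\begin{lemma}\label{conv}
The sequence $f(x_k)+\|y_k-x_k\|^2/(2s)$ is non-increasing, and $x_k,y_k,z_k\to x^\star$.
\end{lemma}

\begin{proof}
Write $G=\nabla f(y)$. Smoothness and strong convexity give
\begin{equation}\label{fund}
f(z)-f(x)\le\langle G,y-x\rangle-\frac\mu2\|y-x\|^2-\Big(s-\frac{Ls^2}2\Big)\|G\|^2 .
\end{equation}
In both branches of \eqref{M} we have $f(x^+)\le f(z)$ and $\|y^+-x^+\|\le\|y-x-sG\|$. Hence the sequence drops by at least $\frac\mu2\|y-x\|^2+\frac s2(1-Ls)\|G\|^2$ at each step, and both terms tend to zero.
\end{proof}

From now on $x^\star=0$ and $f(0)=0$. Put $H=\nabla^2f(0)$ and $A=I-sH$. We use the inner product $(x,x')=\langle Hx,x'\rangle$ and its norm $|\cdot|$. Let $e$ be an eigenvector for $\lambda_1$ with $|e|=1$. Split each vector into a \emph{slow} part and an orthogonal \emph{stiff} part:
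\[
x=\xi e+x^\perp,\qquad y=\eta e+y^\perp,\qquad z=\zeta e+z^\perp,\qquad y-x=ve+u^\perp .
\]
A state $Z=(x,y)$ has norm $|Z|=\max(|x|,|y|)$.

Fix $0<\eps\le(1-sL)\delta^{100}$. Choose a ball about $0$ on which $s\nabla f-sH$ is $\eps$-Lipschitz and $\big|2f(x)-|x|^2\big|\le\eps|x|^2$. A time is \emph{late} if, from then on, the iterates lie in this ball and $|\beta_k-\beta|+|1-\gamma_k|\le\eps$. By Lemma \ref{conv}, all large times are late. At a late step,
\begin{equation}\label{test}
\text{acceptance implies }|z|^2\le(1+3\eps)|x|^2,\qquad\text{rejection implies }|x|^2\le(1+3\eps)|z|^2 .
\end{equation}
The two branches of a late step differ from the \emph{linear model}
\[
\A(x,y)=\big(Ay,\ (1+\beta)Ay-\beta x\big),\qquad \R(x,y)=(x,Ay)
\]
by $O(\eps)$-Lipschitz maps that vanish at $0$. We record the decisions as a \emph{word} in $\A$ and $\R$, read from left to right.

Define the slow and stiff energies
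\[
\E=\xi^2+\frac{1-q}{q}\,v^2,\qquad \E^\perp=|x^\perp|^2+\big(A(I-A)^{-1}u^\perp,u^\perp\big).
\]
In the coordinates $(\xi,v/\sqrt q)$, the slow blocks of $\A$ and $\R$ are $I+O(\sqrt q)$. So in the linear model
\begin{equation}\label{slow}
\E^+=(1+O(\sqrt q))\,\E,\qquad |\zeta^2-\xi^2|\le C\sqrt q\,\E .
\end{equation}

\begin{lemma}\label{energy}
\begin{itemize}
\item[(a)] The map $\A$ does not increase $\E$, and it multiplies $\E^\perp$ by at most $1-p$.
\item[(b)] At a late step, up to errors $O(\eps/p)|Z|^2\le\delta^{99}(\E^\perp+\xi^2+v^2)$, we have $|z^\perp|^2\le\E^\perp$ and
\begin{equation}\label{stiff}
(\E^\perp)^+\le(1-p)\E^\perp+\mathbf 1_{\{\text{rejected}\}}\max(\zeta^2-\xi^2,0).
\end{equation}
For quadratic $f$, both inequalities hold at every step without error.
\item[(c)] Suppose that a word has at most ten blocks, each of which is a power of $\R$, a power $\A^j$ with $j\le3q^{-1/2}$, or any word of length at most $\ell$. Along it, a late orbit deviates from the linear model by at most $\eps/\delta$ times its initial norm. The same is true of the difference of two late orbits that both follow this word.
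\end{itemize}
\end{lemma}

\begin{proof}
In an eigendirection of $A$ with eigenvalue $a$, the linear trial point is $z=a(x+u)$, where $u=y-x$. Expanding gives
\begin{equation}\label{identity}
z^2+\frac a{1-a}(z-x)^2=a\Big(x^2+\frac a{1-a}u^2\Big).
\end{equation}
In both branches, $u^+$ equals $z-x$ times a factor in $(0,1]$. This proves (a), and (b) for an accepted step. At a rejected step, use also $|x^\perp|^2\le|z^\perp|^2+\zeta^2-\xi^2+O(\eps)|Z|^2$, which follows from \eqref{test}. The error bounds follow because $1-sL\le a/(1-a)\le1/p$ in the stiff directions.

For (c), the error of a rejection enters only the $y$ component, which $\R$ contracts by $1-q$. A power of $\R$ therefore has norm at most $1$ and accumulates an error $O(\eps/q)$. After an acceptance we have $y^+=x^++\beta(x^+-x)$, so (a) gives $\|\A^j\|=O(q^{-1/2})$, and the accumulated error is $O(\eps q^{-3/2})$. For a word of length at most $\ell$, the two bounds are $3^\ell$ and $O(4^\ell\eps)$. Now apply \eqref{scales}.
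\end{proof}

For comparison, take a quadratic $f$ and a start with nonzero slow part. Gradient descent has exponent $-2\log(1-q)$. For \texttt{NAG}, identity \eqref{identity} gives $\E^+=(1-q+o_k(1))\E$, so $\lo=-\log(1-q)$.

\section{Cycle analysis for M-NAG and M-NAG-SC}\label{cycles}

\subsection{The construction of the cycles}

An orbit is \emph{degenerate} if $x_k=x^\star$ for some $k$, or if $\E_k=o_k(1)\E_k^\perp$. A \emph{launch} is a late time at which
\[
\xi\ne0,\qquad -6q\le v/\xi\le q/2,\qquad \E^\perp\le\xi^2/q .
\]
A launch is \emph{clean} if $\E^\perp\le q^{10}\xi^2$.

\begin{lemma}\label{entrance}
A degenerate orbit has $\lo\ge p$. A nondegenerate orbit has arbitrarily late launches. If $f$ is quadratic, a degenerate orbit either reaches $x^\star$ or has $\xi_1=\eta_1=0$.
\end{lemma}

\begin{proof}
Along a fixed orbit we may take $\eps=o_k(1)$. Suppose that $x^\star$ is never reached. If $\E=o_k(1)\E^\perp$, then \eqref{stiff} gives $(\E^\perp)^+\le(1-p+o_k(1))\E^\perp$, so $\lo\ge p$. For quadratic $f$, the slow pair evolves by invertible linear maps, and $\E^+\ge(1-C\sqrt q)\E$ for large $k$. This case then requires $\xi_1=\eta_1=0$.

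For a nondegenerate orbit, the ratio $\sigma=\E^\perp/\E$ is below some constant infinitely often. Whenever it is, and $k$ is large, \eqref{slow} and \eqref{stiff} give
\begin{equation}\label{ratio}
\sigma^+\le(1-p/2)\sigma+C\sqrt q .
\end{equation}
Hence eventually $\E^\perp\le\E$, and then
\[
\zeta-\xi=(1-q)v-q\xi+o_k(1)(|\xi|+|v|).
\]
If $vv^+\le0$, this relation forces $0\le v/\xi\le2q$ and $-3q\le v^+/\xi^+\le0$, so the next time is a launch.

It remains to rule out that $v$ eventually has a constant sign, say $v>0$. In that case $\xi$ increases at each acceptance and tends to $0$. There are infinitely many acceptances, so $\xi<0$. Put $\nu=v/|\xi|$ and $\nu'=(\zeta-\xi)/|\xi|$. A rejection gives $\nu^+=\gamma_k\nu'$. An acceptance has $\nu'<1$ and gives $\nu^+=\beta_k\nu'/(1-\nu')$. Since $\beta t/(1-t)\ge t-q/(4\beta)$ for $0\le t<1$, both cases give
\[
\nu^+\ge(1-q-o_k(1))\nu+0.7q .
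\]
So eventually $\nu\ge2/3$, and each acceptance is followed by $\nu\ge1.9$.

The next acceptance needs $\nu'<1$, while a rejection multiplies $\nu-1$ by $1-q$, up to $o_k(1)\nu$. There are therefore $\ell+1$ consecutive rejections with $1.1\le\nu\le1.5$. During them $|\zeta|\le|\xi|/2$, so \eqref{stiff} reduces $\E^\perp$ from at most $3\xi^2/q$ to at most $q\xi^2$. The last rejection then contradicts \eqref{test}.
\end{proof}

The slow block of $\A$ has eigenvalues $\chi e^{\pm i\omega}$, where
\[
\chi^2=\beta(1-q),\qquad \sin^2\omega=q-\frac{(1-q)(1-\beta)^2}{4\beta}.
\]
In particular $0.86\sqrt q\le\omega\le1.01\sqrt q$. Define $J\in(0,\pi/\omega)$ and $\psi$ by
\begin{equation}\label{psi}
\cot(\omega J)=-\frac{(1-q)(1-\beta)}{2\chi\sin\omega},\qquad \psi=J-\frac{\log(1+2\beta)}{\log(1-q)} .
\end{equation}

\begin{lemma}[Flight]\label{flight}
Count time from a launch. There is a time $T$ with $1.5\le\omega T\le2.2$ such that the steps $\ell\le j<T$ are accepted and step $T$ is rejected. We call $T$ a \emph{landing}, and we put $V=\xi_T-\zeta_T$ and $\vartheta=\xi_T/V$. Then
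\[
|\vartheta|\le\tfrac12+o(1),\qquad V^2\sim q\chi^{2T}\xi_0^2\asymp q\xi_0^2,\qquad |x_T^\perp|+|y_T^\perp|+|z_T^\perp|\le\delta^4|V| .
\]
If the launch is clean, all steps $0\le j<T$ are accepted and $T+\vartheta=J+v_0/(q\xi_0)+o(1)$.
\end{lemma}

\begin{proof}
Use units in which $\xi_0=1$. Whatever the first $\ell$ decisions are, induction gives $\xi\sim1$ and $-2q\ell\le\zeta-\xi\le-q/3$ during these steps. Thus \eqref{stiff} yields $\E_\ell^\perp\le q^{10}\xi_\ell^2$. If the launch is not clean, move the time origin to $\ell$ and rescale. This is harmless because $\chi^\ell\sim1$ and $\omega\ell=o(1)$. In both cases we now start with $\xi=1$, $-3q\ell\le v\le q/2$ and $\E^\perp\le q^{10}$.

While the steps are accepted, Lemma \ref{energy} gives $\xi_j=g(j)+O(\delta^{50})$, $\zeta_j=g(j+1)+O(\delta^{50})$ and $\E_j^\perp\le q^{10}$, where
\[
g(j)=\chi^j\,\frac{\sin\omega(j^*-j)}{\sin\omega j^*},\qquad
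\cot(\omega j^*)=-\frac{(1-q)\big(v+\frac{1-\beta}2\big)}{\chi\sin\omega}.
\]
These formulas give $\frac\pi2-o(1)\le\omega j^*\le\frac{2\pi}3+o(1)$, and
\[
\frac{\sin^2\omega}{\sin^2\omega j^*}=q+\frac{1-q}\beta\,v(v+1-\beta)\sim q,\qquad \frac{\partial j^*}{\partial v}\sim\frac1q .
\]

The decrements $d_j=g(j)-g(j+1)$ satisfy $d_0\ge q/2$ and $d_j=\chi^2d_{j-1}+qg(j)$. Hence $d_j\ge cq$ for $j\le j^*$. When $j+1\le j^*$, it follows that $\xi_j^2-\zeta_j^2\ge cq^2$, so step $j$ is accepted by \eqref{test}.

For $|j-j^*|\le3$ we have $g(j)\sim\sqrt q\,\chi^{j^*}(j^*-j)$. The first rejection therefore has $|j^*-T|\le\frac12+o(1)$, with $V\sim\sqrt q\,\chi^T$ and $\vartheta=j^*-T+o(1)$. Finally, \eqref{scales} and \eqref{stiff} give $\E^\perp\le\delta^{20}$ at the times $T-1$ and $T$, which bounds the stiff parts.
\end{proof}

A \emph{cycle} runs from one landing to the next. Let $n\ge1$ be the number of consecutive rejections with which it begins. The cycle is \emph{regular} if $n\le N:=q^{-5/4}$, and \emph{deep} otherwise.

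\begin{lemma}[Cycle]\label{cycle}
On a nondegenerate orbit, each landing $t$, with data $V,\vartheta$, is followed by a landing $t'$, with data $V',\vartheta'$. Put $h=|x_t|/|V|$. Then
\begin{equation}\label{gain}
h\asymp(1-q+O(\eps))^n,\qquad n\le t'-t\le n+3/q,\qquad V'^2\asymp qh^2V^2 .
\end{equation}
\begin{itemize}
\item[(a)] A deep cycle has the word $\R^n\A\R^{n'}U\A^T$, where $n'\le2/q$, the word $U$ has length $\ell+2$, and $1.5\le\omega T\le2.2$.
\item[(b)] A regular cycle has the word $\R^n\A\,\A^T$ if $\vartheta<0$, and $\R^n\A\R^{n'}\A\,\A^T$ with $(1-q)^{n'}\sim1/3$ if $\vartheta>0$. If $D$ is the determinant of the slow block of this word, then
\begin{equation}\label{regular}
(1-q)^n\sim\frac{|\vartheta|}{1-\vartheta},\qquad q(t'-t)=\tau(\vartheta)+o(1),\qquad \frac{V'^2}{DV^2}\sim q\vartheta^2e^{\tau(\vartheta)} .
\end{equation}
Up to errors $o(1)$, we also have
\begin{equation}\label{next}
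T+\vartheta'\in[J-1,J],\qquad\text{and}\qquad T+n'+1+\vartheta'\in[\psi,\psi+\tfrac13]\ \text{ if }\vartheta>0 .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Use units in which $V=1$. At a rejection $|x|\le2|z|$, so $z^+=Az+O(\eps)|z|$. The inequality $|z^\perp|\le\delta^3|\zeta|$ is therefore preserved, and $\zeta^+=(1-q+O(\eps))\zeta$, starting from $\zeta=\vartheta-1$. Since $h>0$, the rejections end. By \eqref{test}, the slow coordinate $\hat\zeta<0$ of the accepted point satisfies
\[
1-q-\delta\le|\hat\zeta|/h\le1+\delta .
\]
This proves the first relation in \eqref{gain}. Put $b=\vartheta/\hat\zeta$, so that $|b|\le1+2q$. After the acceptance,
\[
\xi=\hat\zeta,\qquad v/\xi=\beta(1-b)+O(\eps),\qquad |x^\perp|\le\delta^3|\xi|,\qquad |y^\perp|\le|x_t^\perp|+2\delta^3|\xi|\le2|\xi| .
\]

\emph{Deep cycles.} Since $x^\perp$ is negligible, steps are rejected as long as $v/\xi>2q$. After $n'\le2/q$ such steps we have $-3q\le v/\xi\le2q$. Each of the next two steps lowers $v/\xi$ by $(1+o(1))q$, whichever branch is taken. After them $\E^\perp\le C\xi^2/p$, so we are at a launch with $|\xi|\sim h$. Lemma \ref{flight} gives (a) and \eqref{gain}.

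\emph{Regular cycles.} Here $h\ge c\delta$, so $|x_t^\perp|=O(\delta^3)h$. Consequently $|b|=1+\varphi q$ with $-o(1)\le\varphi\le1+o(1)$, and all stiff parts remain $O(\delta^3)h$.

If $\vartheta<0$, then $b>0$, and we are at a clean launch with $v/(q\xi)=-\varphi+o(1)$. If $\vartheta>0$, then $\eta/\xi=1+2\beta+\beta\varphi q+O(\eps)$. There follow $n'$ rejections and the acceptance of a point with
\[
\xi/\hat\zeta=(1-q)^{n'+1}(1+2\beta+\beta\varphi q)+O(\delta)\in[1-q-\delta,\ 1+\delta].
\]
This is a clean launch, with $v/\xi=\beta(1-\hat\zeta/\xi)+O(\eps)$. Taking logarithms gives
\[
\frac v{q\xi}=-(n'+1)-\frac{\log(1+2\beta)}{\log(1-q)}+\frac\varphi3+o(1).
\]

For either sign, the launch has $|\xi|\sim|\vartheta|$, and $v/(q\xi)\in[-1,0]$ up to $o(1)$. Lemma \ref{flight} now gives \eqref{next} and $V'^2\sim q\vartheta^2\chi^{2T}$. The slow determinants of $\R$ and $\A$ are $1-q$ and $\chi^2$, so $D\sim e^{-\tau(\vartheta)}\chi^{2T}$. Since $qT=o(1)$ and $q^2N=o(1)$, both \eqref{regular} and \eqref{gain} follow.
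\end{proof}

A nondegenerate orbit thus has landings $t_0<t_1<\cdots$, with data $V_j,\vartheta_j,h_j,n_j$. After $t_0$, the landings are exactly the rejections that follow at least $q^{-1/2}$ consecutive acceptances. They can therefore be read from the word, and so can the sign of $\vartheta_j$ in a regular cycle.

\subsection{Rates for every initial point}

\begin{theorem}\label{every}
Under Assumption \ref{ass}, every orbit of \eqref{M} has $\lo\ge-2\log(1-q)$. Every nondegenerate orbit has $\lo\le q\log(1/q)$.
\end{theorem}

\begin{proof}
By Lemma \ref{entrance} we may assume that the orbit is nondegenerate. For small $q$, the factor $q$ in \eqref{gain} absorbs the constants, so
\[
V_{j+1}^2\le(1-q+C\eps)^{2(t_{j+1}-t_j)}V_j^2 .
\]
For $t_j\le k\le t_{j+1}$ we have
\begin{equation}\label{value}
f(x_k)\le f(x_{t_j})\asymp h_j^2V_j^2\asymp V_{j+1}^2/q .
\end{equation}
The first claim follows, because $\eps$ can be taken arbitrarily small.

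For the second claim, each cycle lasts at least $(\log3-o(1))/q$ steps. It lowers $\log V^2$ by at most $\log(1/q)+C+3qn_j$. Since $f(x_{t_j-1})\ge cV_j^2$, we obtain
\[
\lo\le\frac{q(\log(1/q)+C)}{\log3-o(1)}+3q\le q\log(1/q).\qedhere
\]
\end{proof}

\begin{corollary}\label{sc}
Apply \texttt{M-NAG-SC} to $f(x)=2\mu x^2\in\mathcal S^1_{\mu,L}(\mathbb R)$ from $x_0=y_0\ne0$, with $L/\mu$ sufficiently large. For all but countably many $s\in(0,1/L)$,
\[
f(x_k)\ge\exp\Big(-4k\mu s\log\frac1{\mu s}\Big)\qquad\text{for infinitely many }k .
\]
In particular, there is no absolute $c>0$ for which \texttt{M-NAG-SC} has the rate $O((1-c\sqrt{\mu s})^k)$ on all the classes $\mathcal S^1_{\mu,L}$.
\end{corollary}

\begin{proof}
Here $q=4\mu s$ and $1-\beta\le\sqrt q$. For a fixed finite word, $x_k/x_0$ is a rational function of $\sqrt s$ that equals $1$ at $s=0$. So the orbit reaches $0$ for only countably many $s$. For all other $s$ it is nondegenerate, and Theorem \ref{every} applies.
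\end{proof}

To make $\mu$ and $L$ the exact constants of the example, append two coordinates with these curvatures and start them at zero.

\section{Monotonicity and logarithmic acceleration}\label{typical}

\subsection{Weights of words}

We assign a weight to the word of each cycle. For a regular cycle, let $\theta$ be the solution of $(1-q)^n=|\theta|/(1-\theta)$ that has the sign of $\vartheta$. It depends only on the word, and $\theta\sim\vartheta$. Put
\[
\pi=(1+\iota)\,q\theta^2e^{\tau(\theta)}\quad\text{for a regular cycle},\qquad \pi=e^{-0.9qn}\quad\text{for a deep cycle}.
\]
Here $\iota=\iota(q)=o(1)$ is chosen large enough to absorb the relative errors below. For a word $W$ made of consecutive cycles, $\pi(W)$ is the product of their weights and $|W|$ is its length.

\begin{lemma}[Separation]\label{separation}
Suppose that two nondegenerate orbits land at time $t_0$, in states that differ by $(\Delta\xi\,e,\Delta\xi\,e)$. Suppose that they then follow the same word $W$ for $m$ cycles. Then $|\Delta\xi|\le2\max(|V_0|,|\tilde V_0|)\,\pi(W)$.
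\end{lemma}

\begin{proof}
Let $\Delta$ denote differences between the two orbits. We first show that every cycle preserves the cone
\begin{equation}\label{cone}
|\Delta v|+|\Delta x^\perp|+|\Delta y^\perp|\le q^{1/4}|\Delta\xi|
\end{equation}
and multiplies $|\Delta\xi|$ by a factor $\asymp q^{-1/2}$. Normalize $\Delta\xi=1$. By Lemma \ref{energy}(c) we may compute in the linear model. The stiff block of the cycle has norm at most $\delta$, by Lemma \ref{energy}(a) and \eqref{scales}.

For the slow block, put $a=(1-q)^n$ and $a'=(1-q)^{n'}$, with $a'=1$ if there is no second stall. After $\R^n\A$ we have $(\Delta\xi,\Delta\eta)=(a,2a-1)+o(1)$. After the second stall,
\[
\Delta v=a'(2a-1)-a+o(1).
\]
There are three cases: $a'=1$ with $a\le\frac13+o(1)$; $a'\sim\frac13$; and $a=o(1)$ with $a'\ge e^{-3}$. In each of them $|\Delta v|\asymp1$. At most $\ell+2$ steps remain before the block $\A^T$. They change $\Delta v$ by a factor $1+o(1)$ and leave $\Delta\xi=O(\ell)$.

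The block $\A^T$ maps $(\Delta\xi,\Delta v)=(0,1)$ to a pair with
\[
\Delta\xi=(1-q)\chi^{T-1}\frac{\sin\omega T}{\sin\omega}\asymp q^{-1/2}.
\]
Since it does not increase $\E$, the initial $\Delta\xi$ contributes only $O(\ell)$, and the final $\Delta v$ is $O(1)$. This proves the claim.

Now put $\Theta_j=|\Delta\xi_{t_j}/V_j|$. For a deep cycle, the claim and \eqref{gain} give $\Theta_j\le Cqh_j\Theta_{j+1}\le\pi_j\Theta_{j+1}$. For a regular cycle, consider the area $\xi\Delta v-v\Delta\xi$. By \eqref{cone}, it is $\sim V\Delta\xi$ at both landings. The cycle multiplies it by $(1+o(1))D$, where we use Lemma \ref{energy}(c) and $h\ge c\delta$. So \eqref{regular} gives $\Theta_j\le\pi_j\Theta_{j+1}$ again. Finally, name the orbits so that $|\tilde V_m|\le|V_m|$. Then $\Theta_m\le2$, and the lemma follows.
\end{proof}

Let $\mathcal W_m$ be the set of all words that can occur over $m$ consecutive cycles, for given $q$ and $\beta$. Call $W\in\mathcal W_m$ \emph{$\alpha$-atypical} if $\big|q|W|/m-\Lambda(\psi)\big|>\alpha$.

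\begin{lemma}[Counting]\label{counting}
For every $\alpha\in(0,1)$ and all $q\le q_0(\alpha)$,
\[
\sum_{m\ge1}\ \sum_{\substack{W\in\mathcal W_m\\ \alpha\text{-atypical}}}|W|\,\pi(W)<\infty .
\]
\end{lemma}

\begin{proof}
For $|\sigma|\le0.1$, we estimate $Z_m(\sigma)=\sum_{W\in\mathcal W_m}\pi(W)e^{\sigma q|W|}$. Each cycle has one of three types: regular with $\theta<0$, regular with $\theta>0$, or deep. Its \emph{label} consists of its type and the number $n$. The label determines $\vartheta$ up to $o(1)$.

By Lemma \ref{cycle}(a), a deep label corresponds to at most $2^\ell q^{-2}$ words. All deep cycles together therefore contribute at most
\begin{equation}\label{deep}
2^\ell q^{-2}\sum_{n>N}e^{-0.9qn}e^{0.1(qn+3)}\le C2^\ell q^{-3}\delta^{0.8}=o(1).
\end{equation}

By \eqref{next}, the word of a regular cycle is determined by its own label and the next label. The only exception is when $\vartheta'$ lies within $o(1)$ of $J$ modulo $1$, and then there are at most two choices. If $\theta>0$, then $\vartheta'$ must also lie within $o(1)$ of $I_\psi$ modulo $1$. If the last cycle of $W$ is regular, its label leaves $O(1)$ choices.

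Consecutive values of $\theta$ with the same sign are spaced by $\sim q|\theta|(1-\theta)$. By \eqref{tau}, the weight of a regular cycle is asymptotic to this spacing if $\theta<0$, and to three times this spacing if $\theta>0$. Attach this factor $3$, and the number of choices of the word, to the transition to the next cycle. The sum over the next regular label is then a Riemann sum of $e^{\sigma\tau}$. This function is bounded by the integrable function $C|\theta|^{-0.1}$, and it varies by a factor $1+o(1)$ on each cell.

It follows that $Z_m(\sigma)$ is at most a constant times the sum of the entries of the $(m-1)$st power of a nonnegative $3\times3$ matrix, indexed by types. Its deep column is $o(1)$ by \eqref{deep}, its deep row is $O(1)$, and its regular block is $G(\sigma)+o(1)$, where
\[
G(\sigma)=\begin{pmatrix}
\int_{I_-}e^{\sigma\tau}&\int_{I_+}e^{\sigma\tau}\\[3pt]
3\int_{I_-\cap I_\psi}e^{\sigma\tau}&3\int_{I_+\cap I_\psi}e^{\sigma\tau}
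\end{pmatrix}.
\]
The spectral radius is uniformly continuous on bounded sets of matrices. Hence $Z_m(\sigma)\le C_q(R(\sigma)+o(1))^m$, where $R(\sigma)$ is the spectral radius of $G(\sigma)$ and $C_q$ does not depend on $m$.

With $a$ as in \eqref{Lambda}, the matrix $G(0)$ is stochastic. Its eigenvalues are $1$ and $\frac12-a\in[-\frac12,\frac12]$, and its stationary vector is $(2a,1)/(2a+1)$. Perturbation of the simple eigenvalue gives
\[
\log R(\sigma)=\sigma\Lambda(\psi)+O(\sigma^2),
\]
uniformly in $\psi$. Apply the exponential Markov inequality with $\sigma=c\alpha$ to the words that are too long, and with $\sigma=-c\alpha$ to those that are too short. For $q\le q_0(\alpha)$, the inner sum in the statement is at most $C_{q,\alpha}\,m\,e^{-c'\alpha^2m}$, which is summable.
\end{proof}

\subsection{Smooth optimization via M-NAG}

With $\Lambda$ from \eqref{Lambda} and $\psi$ from \eqref{psi}, put
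\[
\rho^\star=\frac{q\log(1/q)}{\Lambda(\psi)} .
\]

\begin{theorem}\label{main}
For every $\alpha\in(0,1)$ there is $q_0>0$, depending only on $\alpha$, with the following property. Let Assumption \ref{ass} hold with $q\le q_0$. Then, for Lebesgue almost every $(x_1,y_1)\in\mathbb R^{2d}$, either
\begin{equation}\label{law}
(1-\alpha)\rho^\star\le\lo\le\hi\le(1+\alpha)\rho^\star,
\end{equation}
or the orbit is degenerate and $\lo\ge q^{1/5}$. In both cases $\lo\ge(1-\alpha)\rho^\star$. If $f$ is quadratic or $d=1$, then \eqref{law} holds almost everywhere.
\end{theorem}

\begin{proof}
Put $\alpha'=\alpha/10$. Call a nondegenerate orbit \emph{bad at $K$} if it lands at time $K$ and the word of its next $m$ cycles is $\alpha'$-atypical for infinitely many $m$. Let $E_K$ be the Borel set of the states at time $K$ of such orbits.

Fix a line in $\mathbb R^{2d}$ with direction $(e,e)$. By Lemma \ref{separation}, the points of $E_K$ on this line that follow a word $W$ form a set of diameter at most a constant times $\pi(W)$. By Lemma \ref{counting} and the Borel--Cantelli lemma, $E_K$ meets the line in a null set. So $E_K$ is null by Fubini's theorem.

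Since $sL<1$ and $\beta_k,\gamma_k>0$, each branch of \eqref{M} is a bi-Lipschitz map of $\mathbb R^{2d}$. There are countably many finite words, so almost no initial pair is bad at any $K$. For the same reason, almost no orbit reaches $x^\star$. By Lemma \ref{entrance}, the degenerate orbits then form a null set when $f$ is quadratic. They also do when $d=1$, because $\E^\perp=0$.

Now take a nondegenerate orbit that is not bad. For all large $m$,
\[
\big|q(t_m-t_0)/m-\Lambda(\psi)\big|\le\alpha' .
\]
In particular $q\sum_{j\le m}n_j=O(m)$. Thus \eqref{gain} and \eqref{value} give, for large $m$,
\[
-\log f(x_{t_m})=m\big(\log(1/q)+O(1)\big).
\]
For $t_m\le k\le t_{m+1}$, monotonicity places $f(x_k)$ between $f(x_{t_{m+1}})$ and $f(x_{t_m})$. Dividing by $k$ proves \eqref{law} for small $q$.
\end{proof}

The usual initialization lies on the diagonal $x_1=y_1$, which is a null set. For quadratics we can vary the step size instead.

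\begin{theorem}\label{usual}
For $r\ge2$ and $\alpha\in(0,1)$, there are $q_0>0$ and a null set $\mathcal N\subset(0,q_0)$ with the following property. Let $f$ be a quadratic, in any dimension, that satisfies Assumption \ref{ass} with $q\in(0,q_0)\setminus\mathcal N$. Then \texttt{M-NAG} satisfies \eqref{law} from every start $x_0=y_0\ne x^\star$ with
\[
|\langle x_0-x^\star,e\rangle|\ge\exp(-q^{-1/5})\,\|x_0-x^\star\|\,\|e\| .
\]
\end{theorem}

\begin{proof}
In this proof, constants may depend on $r$. Normalize $\xi_1=1$. The condition on $x_0$ gives $\E_1^\perp\le1/\delta$.

Fix a word, and let $c_k$ be $\beta_k$ or $\gamma_k$ according to its $k$th letter. Then $\xi_k$ and $v_k$ are polynomials in $q$ of degree less than $k$, and they depend on the word alone. Since $\xi_k=1$ at $q=0$, we exclude termination by putting countably many points into $\mathcal N$. The orbit is then nondegenerate by Lemma \ref{entrance}.

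Let $\Omega_k=v_k\partial_q\xi_k-\xi_k\partial_qv_k$ and $D_k=\prod_{j<k}c_j(1-q)$. Differentiating the recursion gives $\Omega_{k+1}=c_k\big((1-q)\Omega_k+\xi_k\eta_k\big)$. Therefore
\begin{equation}\label{wronskian}
\partial_q\Big(\frac{\xi_k}{v_k}\Big)=\frac{D_k}{(1-q)v_k^2}\sum_{j<k}\frac{\xi_j\eta_j}{D_j}.
\end{equation}

\emph{Step 1: along an actual orbit, the sum in \eqref{wronskian} is at least $1$.} Its first term is $1$. For $k\le k_0=\frac12q^{-1/2}$, induction gives $-qk\le v_k\le0$ and $\xi_k\ge3/4$. So these terms are positive, and \eqref{stiff} gives $\E_k^\perp\le\E_k$ for $k_0/2\le k\le k_0$. From $k_0/2$ on we have $1-c_k=O(\sqrt q)$. Hence \eqref{ratio} applies, and $\E^\perp\le\E$ persists.

Let $[a,b]$ be a maximal interval of times with $\xi_k\eta_k<0$. Rescale so that $v_a=-1$, and hence $0<\xi_a<1$. A rejection gives
\begin{equation}\label{halpern}
\eta_{k+1}=c_k(1-q)\eta_k+(1-c_k)\xi_k,
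\end{equation}
which cannot create opposite signs. So step $a-1$ was accepted, and $\xi_{a-1}>1$.

Take $n_0=\lfloor cq^{-1/2}\rfloor\le k_0/2$ with $c$ small. Each step is $I+O(\sqrt q)$ in the coordinates $(\sqrt q\,\xi,v)$, so $-1.1\le v_k\le-0.9$ for $a-n_0\le k<a$. At these times $\xi_k>1$ and $\xi_k^2-\zeta_k^2\ge1/2$. By \eqref{stiff}, $\E^\perp$ falls from at most $2/q$ to at most $q$ within $\ell$ steps. All remaining steps before time $a$ are then accepted. Consequently $\xi_{a-i}\eta_{a-i}\ge0.8\,i(i-1)$ for $1\le i\le n_0/2$. Since $D_{a-i}\asymp D_a$, these terms contribute at least $cq^{-3/2}/D_a$.

An acceptance with $\xi\eta<0$ produces $\xi^+\eta^+>0$, so the steps $a,\dots,b-1$ are rejections. By \eqref{halpern}, $|\eta_k|/D_k\le1/D_a$ on $[a,b]$. Each rejection also has $|y^+|\le|z|\le(1-q)|y|$, and $|y_a|\le2$. Thus $\xi_a\le2(1-q)^{b-a}$, and the negative terms total at most
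\[
2(b-a+1)(1-q)^{b-a}/D_a\le2/(qD_a)
\]
in absolute value. This is less than the positive contribution just before them. The positive blocks of different intervals are disjoint and do not contain the first term, so Step 1 is proved.

\emph{Step 2: covering the bad parameters.} Restrict $q$ to an interval $[q_*,q_*+q_*^3]$; countably many such intervals cover $(0,q_0)$. On it, $J$ and $\psi$ vary by $o(1)$, and $(1-q)^n$ varies by a factor $1+o(1)$ for $n\le N$. If $N$ and the weights are frozen at $q_*$, the proof of Lemma \ref{counting} therefore applies to the union of the sets $\mathcal W_m$ over this interval.

Fix a landing time $K$ and the word before it. Let $W$ be the word of the next $m$ cycles, and put $k=K+|W|$. By \eqref{gain} and \eqref{regular}, each cycle multiplies $V_j^2/D_{t_j}$ by at most its weight. So Step 1 and \eqref{wronskian} show that every $q$ for which this word occurs satisfies
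\[
|\xi_k/v_k|\le1,\qquad \partial_q(\xi_k/v_k)\ge c_K/\pi(W),
\]
with $c_K>0$ independent of $W$. A nonconstant rational function of degree at most $k$ takes each value at most $k$ times. These $q$ therefore lie in a set of measure at most $2k\,\pi(W)/c_K$, which depends only on the word.

By Lemma \ref{counting} and the Borel--Cantelli lemma, the values of $q$ for which some admissible problem has a bad orbit form a null set. Add them to $\mathcal N$. The last paragraph of the proof of Theorem \ref{main} completes the argument.
\end{proof}

\subsection{Composite optimization via M-FISTA}

Consider the \texttt{Lasso} objective $\Phi(x)=\frac12\|Xx-b\|^2+\lambda\|x\|_1$, where $X$ has full column rank and $L=\|X\|^2$. The method \texttt{M-FISTA} has the coefficients of \texttt{M-NAG}, takes the proximal gradient point $z_k=P_s(y_k)$, and compares values of $\Phi$. The exponents now refer to $\Phi$.

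\begin{theorem}\label{lasso}
Let $S\ne\emptyset$ be the support of $x^\star$, and suppose that $|X_i^\top(Xx^\star-b)|<\lambda$ for all $i\notin S$. Let $s<1/L$, and let $H=X_S^\top X_S$ satisfy the spectral conditions of Theorem \ref{main}. Then \texttt{M-FISTA} has $\lo\ge-2\log(1-q)$ from every initial pair. It satisfies \eqref{law} for almost every initial pair in a neighbourhood of $(x^\star,x^\star)$.
\end{theorem}

\begin{proof}
Inequality \eqref{fund} holds with $\Phi$ in place of $f$ and $G=(y-P_s(y))/s$; see \cite[Lemma 2.3]{FS}. So Lemma \ref{conv} holds as well. All orbits converge, and those that start near $(x^\star,x^\star)$ stay near it.

For $y$ near $x^\star$, the point $P_s(y)$ is supported on $S$, has the signs of $x^\star$, and satisfies
\[
P_s(y)_S=y_S-sX_S^\top(Xy-b)-s\lambda\operatorname{sgn}(x_S^\star).
\]
An orbit that does not reach $x^\star$ has infinitely many acceptances. It therefore eventually lies in $\mathbb R^S\times\mathbb R^S$, where it follows \eqref{M} for a quadratic with Hessian $H$. Theorem \ref{every} gives the first claim.

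For the second claim, fix the initial coordinates outside $S$. Along any finite word, the coordinates in $S$ are an invertible affine function of their initial values. Termination, and the exceptional set of Theorem \ref{main} for each starting time, thus pull back to null sets. Fubini's theorem finishes the proof.
\end{proof}

\section{Conclusion and future work}\label{end}

When the least eigenvalue of the Hessian is isolated, the comparison step sets the order of the convergence rate. Every limiting momentum in $[1-\sqrt q,1]$ leads to a typical exponent of order $q\log(1/q)$. For \texttt{M-NAG} this is an unbounded gain over \texttt{NAG} and gradient descent. For \texttt{M-NAG-SC} it is the loss of acceleration.

The results are asymptotic in $k$, and we have not tried to make the threshold $q_0$ realistic. For non-quadratic $f$, we do not know whether the degenerate orbits always form a null set, or whether the law holds for the usual initialization and almost every step size. The main open case is a spectrum without a gap. Several slow modes then take part in each comparison, and the cycles of Section \ref{cycles} need not occur.

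\end{document}
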